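\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{non-theorem}{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb R}
\def\QQ{\mathcal Q}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\w{\mathbf w}
\def\e{\mathbf e}
\def\g{\mathbf g}
\def\m{\mathbf m}
\def\ba{\mathbf a}
\def\eps{\varepsilon}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Incompressibility of Noiseless Sparse Regression\\ with Applications to Time-Space Tradeoffs}
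\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-8ex}

\begin{abstract}
A $k$-sparse linear function of $d$ variables can be learned from $O(k\log d)$ random samples. These samples occupy about $kd$ bits, while the answer occupies about $k$. It is natural to try to close this gap by compressing each sample where it is stored. Known lower bounds against such schemes rely on noise in the responses and vanish with it. We show that compression is impossible even when there is no noise. Any number of devices each hold one exact sample with random sign covariates, and they interact without restriction. We prove that $B$ bits of total communication reveal at most $(B/d)\operatorname{polylog}(d)$ bits about a random $k$-sparse parameter. The communication complexity of noiseless sparse regression is therefore $kd$ up to logarithmic factors, for every $k\le d$, and sending raw samples is essentially optimal. As an application, an algorithm with $S$ bits of memory and random access to stored samples must read a sample $\tilde\Omega(kd/S)$ times, which is tight up to logarithmic factors. The proof shows that the unknown part of the parameter behaves like noise on every large subset of the cube.
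\end{abstract}

\section{Introduction}\label{sec:intro}
In sparse linear regression we are given a design matrix $X\in\R^{n\times d}$, with rows $\x_1,\dots,\x_n$, and responses
\begin{equation}\label{eq:model}
\y=X\theta^\star+\w,
\end{equation}
where $\theta^\star$ has at most $k$ nonzero entries and $\w$ is noise. If $X$ satisfies the restricted eigenvalue (RE) condition, the Lasso estimates $\theta^\star$ accurately \citep{BRT}. Isotropic subgaussian designs satisfy this condition once $n\gtrsim k\log d$ \citep{RZ}. The number of rows thus barely depends on $d$. Each row, however, still has $d$ entries.

\citet{KR} proposed to compress the rows one at a time. In their setting, device $i$ holds $(\x_i,y_i)$ and sends $(\Phi\x_i,y_i)$ to a server, where $\Phi$ is a random $m\times d$ matrix. They proved that $X\Phi^\top\Phi$ satisfies an RE condition when $m\gtrsim k^2\log d$ and the stable rank of $X$ is at least $2m$. Their results leave open how much can be learned when the responses are generated by $X$ itself.\footnote{Their prediction bound for this case contains the term $\|X\|_F^2k^{3/2}/(nm)$. Under the stable rank condition this exceeds $\|X\|^2/n$, which bounds the error of the zero estimator for a unit vector $\theta^\star$.} Behind their proposal is a more basic question: \emph{how many bits have to leave the devices before $\theta^\star$ can be estimated?}

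For noisy responses there are strong lower bounds \citep{SD,BGMNW}. They rest on the fact that noise makes a sample insensitive to any one coordinate of $\theta^\star$, even when all the other coordinates are known. Without noise this is false, and the noiseless case is where compression has the best chance. Each device then holds an exact equation, which it can test against any hypothesis proposed by the others. A protocol might locate a few coordinates, return to earlier samples to subtract their contribution, and spend its remaining bits on the samples that look most promising. The only obstruction we are aware of comes from the one-sparse problem, and it gives about $d$ bits: the size of a \emph{single} sample.

We show that the answer is the size of the \emph{whole data set}.

\begin{non-theorem}[See Theorem~\ref{thm:main}, Corollary~\ref{cor:main}]
Let $1\le k\le d$. Suppose that each of arbitrarily many devices holds an independent uniform $\x_i\in\{\pm1\}^d$ and the exact response $y_i=\ip{\x_i}{\theta^\star}$, where $\theta^\star$ is a random $k$-sparse vector. The transcript $\Pi$ of any interactive protocol that communicates $B$ bits in total satisfies
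\[
I(\theta^\star;\Pi)\le \frac Bd\,\operatorname{polylog}(d).
\]
Consequently, estimating $\theta^\star$ to constant relative error takes $kd/\operatorname{polylog}(d)$ bits.
\end{non-theorem}

Sending $O(k\log d)$ rows uncompressed gives exact recovery, so the bound on communication is optimal up to logarithmic factors.

\smallskip
\noindent\textbf{Some Key Features of this Bound.} Only the total number of bits is restricted. Messages may be nonlinear and may depend on the responses. A device may speak any number of times, and the budget may be divided adaptively, with some rows revealed in full. No computational assumption is made. Since a device can add noise to its own response, the bound holds at every noise level, and for every other response that depends on $\x_i$ through $\ip{\x_i}{\theta^\star}$. The design is isotropic and subgaussian, so the result determines the minimax communication lower bound already on the most benign of the standard design classes.

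There are three limitations. The power of the logarithm is large, and we have not optimized it. We treat sign covariates only. Finally, each device holds one sample. Some restriction of this last kind is necessary, because a device with $Ck\log d$ samples can solve the problem alone.

\smallskip
\noindent\textbf{Applications to Sparse Linear Regression.} We give two applications. The notation $\tilde\Theta$ hides powers of $\log d$.
\begin{enumerate}
\item \textbf{Regression with compressed features.} If $n$ devices send $b\le d$ bits each, then constant relative error becomes attainable at $nb=\tilde\Theta(kd)$ (Proposition~\ref{prop:app1}). Compressing the rows by some factor multiplies the number of rows needed by the same factor. No stable rank or RE assumption on $X$ avoids this.
\item \textbf{Time-space tradeoff with random access.} Suppose that the samples are kept in read-only storage, and an algorithm with $S$ bits of memory makes $T$ adaptively chosen downloads of a sample. For $k\log d\lesssim S\le d$, the optimal tradeoff is $TS=\tilde\Theta(kd)$ (Proposition~\ref{prop:app2}). \citet{SSV} proposed this model and asked for any gap in it between memory-constrained and unconstrained learning. Their question concerns dense regression and parities. We settle its sparse version, where the relevant memory sizes are below the size of one sample.
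\end{enumerate}

\subsection{Related Work}
\noindent\textbf{Regression under Information Constraints.} \citet{Shamir} proved memory and communication lower bounds for finding one informative coordinate. The closest results to ours are the next two. \citet{SD} showed that noisy sparse regression needs $\Omega(kd/(b\epsilon))$ samples for error $\epsilon$, when each sample is seen once and summarized in $b$ bits. \citet{BGMNW} allowed arbitrary interaction, by proving a distributed data processing inequality for Gaussian noise. Both arguments need noise. Related bounds cover regular parametric models \citep{HOW}, logistic regression \citep{BO}, and the detection of correlations and planted structures \citep{DS,GHPS}. Sketches that mix different rows \citep{ZLW,Mai}, and protocols for machines holding many samples \citep{ADFS}, fall outside our model.

\noindent\textbf{Noiseless Problems.} Memory lower bounds without noise are known for parities and similar classes \citep{Raz,KRT}, and for sparse predictors on specially constructed distributions \citep{BBS}. For dense Gaussian regression in one pass, \citet{SSV} and \citet{OAI} bound the number of samples needed to reach very high precision. Our bound concerns constant precision, and it allows samples to be revisited in any order.

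\noindent\textbf{Techniques.} Proposition~\ref{prop:regular} describes the inner product of two vectors drawn from large sets. Earlier results of this type include \citep{FR,KlR,CR}. We need pointwise relative estimates, including in the tails, with one of the vectors sparse. We use tensorization of operator norms \citep{Beckner}, and exponential tilting in the spirit of \citep{Klartag}. Stopping a computation when the parameter becomes exceptional follows \citep{Raz}. Conditioning on unordered pairs of true and ghost values is familiar from \citep{SZ}.

\subsection{Preliminaries}
\noindent\textbf{Notation.} Logarithms are natural, $d\ge2$, and $L=\log d$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $I$ for mutual information, $D$ for relative entropy, and $\He^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Let $\gamma$ be the uniform measure on $\QQ=\{\pm1\}^d$. For a nonempty $A\subseteq\QQ$, let $\gamma_A$ be the uniform measure on $A$, and put $\beta(A)=\log(1/\gamma(A))$. The standard facts (F1)--(F6) that we use are stated in Appendix~\ref{app:facts}.

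\smallskip
\noindent\textbf{The Random Parameter.} Let $V=\{\pm\e_1,\dots,\pm\e_d\}$, and let $\mu$ be the uniform measure on $V^k$. For $\omega\in V^k$ put
\[
\theta=\theta(\omega)=\omega_1+\dots+\omega_k .
\]
This vector is $k$-sparse, and $\E_\mu\|\theta\|^2=k$.

\begin{definition}[Protocol]\label{def:protocol}
Device $i$ holds $(\x_i,y_i)$, where the $\x_i$ are independent with law $\gamma$ and $y_i=\ip{\x_i}{\theta^\star}$. The number of devices is arbitrary. A \emph{$B$-bit protocol} makes $B\ge1$ steps. In each step one device writes one bit on a public board. The choice of device depends on the board and on random coins. The bit may depend in addition on the device's sample. The \emph{transcript} $\Pi$ consists of the board, the coins, and the responses of all devices that wrote.
\end{definition}

An estimator $\hat\theta$ \emph{solves $k$-sparse regression} if $\|\hat\theta-\theta^\star\|^2\le\|\theta^\star\|^2/2$ with probability at least $2/3$, for every $k$-sparse $\theta^\star$. Our lower bounds use this guarantee only for the integer vectors $\theta(\omega)$.

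\section{Information from Communication}\label{sec:main}
Our main result bounds the information that a protocol gains per bit.

\begin{theorem}\label{thm:main}
Let $1\le k\le d$, let $\omega\sim\mu$, and let $\theta^\star=\theta(\omega)$. The transcript of every $B$-bit protocol satisfies
\[
I(\omega;\Pi)\le C\,\frac{B\log^{37}d}{d}.
\]
\end{theorem}

\begin{remark}
The information is measured against the whole parameter, and this is essential. Given $\omega_2,\dots,\omega_k$, a protocol can learn $\omega_1$ from $O(\log d)$ rows. An argument that treats each coordinate with the others known therefore cannot prove more than $B\gtrsim d\log d$.
\end{remark}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, every estimator $\hat\theta=\hat\theta(\Pi)$ satisfies
\[
\frac{\E\|\hat\theta-\theta^\star\|^2}{\E\|\theta^\star\|^2}\ge1-C\,\frac{B\log^{38}d}{kd}.
\]
Moreover, a $B$-bit protocol that solves $k$-sparse regression has $B\ge c\,kd/\log^{38}d$.
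\end{corollary}

\noindent\textbf{Idea of the Proof of Theorem~\ref{thm:main}.} At any time, the messages of a device say that its covariate lies in some set $A\subseteq\QQ$. Its contribution to the likelihood of $\theta$ is the probability, under $\gamma_A$, that $\ip\x\theta$ equals the observed response. We first show that for every large $A$, and all but an exponentially small fraction of the parameters, the law of $\ip\x\theta$ has two properties that it would have if noise were present. It has no fine structure, which we prove by Fourier analysis. It also has no gaps, which we prove by a coupling.

Next we add to $\theta$ an independent sparse vector $\xi$ of \emph{decoys}, and reveal $\z=\theta+\xi$ to the analyst but not to the protocol. A protocol that learns about $\theta$ must learn to tell true coordinates from decoys. It therefore suffices to predict the transcript from $\z$ alone. For each fixed $\x$, the variable $\ip\x\z$ equals $\ip\x\theta$ plus binomial noise. Because there is no fine structure, this noise can be removed by deconvolution. Because the decoys are independent of the protocol, the prediction for one device has variance of order $\beta(A)/d$. Because there are no gaps, this holds for the \emph{relative} error.

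The deconvolved prediction is only a signed measure, but it is additive in $A$. Its ratio to the true likelihood is therefore a martingale, and the total cost of a device depends only on its final set, however often it speaks. Finally, we stop the protocol if $\theta$ ever becomes exceptional. Reaching an exponentially small set takes nearly $k$ bits of information, and the stopped protocol does not have them.

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with some reductions. Since $I(\omega;\Pi)\le k\log(2d)$, we may assume that $d$ exceeds a large absolute constant and that $B\le d^2$. By conditioning on the coins, we may assume that the protocol is deterministic. The samples are i.i.d.\ given $\omega$, so we may number the devices in the order in which they first write. Then only $B$ devices are involved. We post all $B$ responses on the board at the start, which can only increase the information.

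From now on $\Pi$ denotes this board. It takes at most $(2k+2)^B$ values. In each step the board determines a device $i$ and a partition of $\QQ$ into two parts, and the device names the part containing $\x_i$. We extend these rules arbitrarily to boards that cannot occur. Let $A_i$ be the intersection of the parts named so far by device $i$. The board imposes a separate condition on each device, so independent devices remain independent when we condition on it.

\subsubsection{Information-Theoretic Preliminaries}
The first lemma converts a signed prediction into a probability distribution. For a real vector $R$ and a probability vector $U$ on the same finite set, put
\[
\mathsf N(R,U)=(1-d^{-5})\frac{R_+}{\|R_+\|_1}+d^{-5}U,
\]
and put $\mathsf N(R,U)=U$ if $R_+=0$. This is unchanged when $R$ is multiplied by a positive number.

\begin{lemma}\label{lem:signed}
If $P$ is a positive probability vector with $P\le d^{12}U$, then
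\[
D\big(P\,\|\,\mathsf N(R,U)\big)\le CL\Big(\sum\frac{(R-P)^2}{P}+d^{-5}\Big).
\]
\end{lemma}
\begin{proof}
If $R_+=0$, the sum is at least $1$ and the left side is at most $12L$. Otherwise, note that $\|\sqrt P-\sqrt{R_+}\|^2\le\sum(R-P)^2/P$. Since $\sqrt P$ is a unit vector, normalizing $\sqrt{R_+}$ at most doubles its distance from $\sqrt P$. Mixing with $U$ moves a distribution by at most $2d^{-5}$ in $\He^2$. As $P\le d^{17}\mathsf N(R,U)$, the claim follows from (F2).
\end{proof}

The next lemma shows that decoys lose little information. Its first inequality is the logarithmic Sobolev inequality on a complete graph \citep{DSC}.

\begin{lemma}\label{lem:decoy}
Let $Y$ be a random variable with finitely many values.
\begin{enumerate}
\item[(a)] Let $v$ be uniform on $V$, let $P_v$ be the law of $Y$ given $v$, and let $v'$ be uniform on $V$ and independent of $(v,Y)$. Then
\[
I(Y;v)\le CL\,\E\He^2(P_v,P_{v'})\quad\text{and}\quad \E\He^2(P_v,P_{v'})\le4\,I\big(Y;v\mid\{v,v'\}\big).
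\]
\item[(b)] Let $\omega\sim\mu$ and $\mathcal R\subseteq[k]$. Let $(\xi_r)_{r\in\mathcal R}$ be independent uniform elements of $V$, independent of $(\omega,Y)$. Put $Z_r=\{\omega_r,\xi_r\}$ for $r\in\mathcal R$, and $Z_r=\omega_r$ otherwise. Then
\[
\sum_{r\in\mathcal R}I(Y;\omega_r\mid\omega_{<r})\le CL\,I(Y;\omega\mid Z).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The posterior density $f_y(v)=P_v(y)/\Pr[Y=y]$ has mean $1$ under the uniform measure and is at most $2d$. With $v,v'$ uniform,
\[
\E\big(\sqrt{f_y(v)}-1\big)^2=2-2\E\sqrt{f_y(v)}\le2-2\big(\E\sqrt{f_y(v)}\big)^2=\E\big(\sqrt{f_y(v)}-\sqrt{f_y(v')}\big)^2 .
\]
Apply (F2) and average over $y$ to get the first inequality. Given a pair of distinct elements, each is equally likely to be $v$. By Pinsker's inequality, the information that $Y$ carries about this choice is at least $\frac14\sum(P_v-P_{v'})^2/(P_v+P_{v'})\ge\frac14\He^2(P_v,P_{v'})$.

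(b) By the chain rule, $I(Y;\omega\mid Z)=\sum_{r\in\mathcal R}I(Y;\omega_r\mid Z,\omega_{<r})$. The variables $\omega_{<r}$ and $Z_{\ne r}$ are jointly independent of $(\omega_r,\xi_r)$. Hence, by (a),
\begin{align*}
I(Y;\omega_r\mid Z,\omega_{<r})&=I(Y,\omega_{<r},Z_{\ne r};\omega_r\mid Z_r)\ge I(Y,\omega_{<r};\omega_r\mid Z_r)\\
&\ge\frac cL\,I(Y,\omega_{<r};\omega_r)=\frac cL\,I(Y;\omega_r\mid\omega_{<r}).\qedhere
\end{align*}
\end{proof}

For very small $k$ we can afford to treat one coordinate at a time. The following is a version of the known one-sparse bound \citep{Shamir,BGMNW}.

\begin{lemma}\label{lem:small}
$I(\omega;\Pi)\le CkL^2B/d$.
\end{lemma}
\begin{proof}
By independence, $I(\omega;\Pi)\le\sum_rI(\omega_r;\Pi\mid\omega_{\ne r})$. Fix $r$ and $\omega_{\ne r}$, and put $\theta'=\sum_{r'\ne r}\omega_{r'}$. Let $P_v$ be the law of $\Pi$ when $\omega_r=v$. Let $\bar P$ be its law when the responses are $\ip{\x_i}{\theta'}+\zeta_i$, with independent uniform signs $\zeta_i$. The first model is obtained from the second by the density $\prod_i(1+\zeta_i\ip{\x_i}v)$. The devices are independent given the board, so
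\[
\frac{P_v}{\bar P}=\prod_i(1+\ip{\g_i}{v}),\qquad \g_i=\bar\E[\zeta_i\x_i\mid\Pi].
\]
By the AM-GM inequality, the average of $\sqrt{P_v/\bar P}$ over $v=\pm\e_j$ is at least $\prod_i(1-g_{ij}^2)^{1/4}\ge1-\sum_ig_{ij}^2$. Therefore
\[
\E_v\He^2(P_v,\bar P)\le\frac2d\sum_{i,j}\bar\E g_{ij}^2\le\frac4d\sum_{i,j}I(\zeta_ix_{ij};\Pi)\le\frac{4B\log(2k+2)}d .
\]
Here information is computed in the second model. We used Pinsker's inequality and the independence of the signs $\zeta_ix_{ij}$. Now apply the triangle inequality and Lemma~\ref{lem:decoy}(a).
\end{proof}

Lemma~\ref{lem:small} proves the theorem for $k<L^{17}$. For the rest of its proof, assume that $k\ge L^{17}$.

\subsubsection{Bounds for a Fixed Set}\label{sec:fixed}
This section does not involve protocols. We recode the response as
\[
u(\x,\theta)=\tfrac12\big(\ip\x\theta+k\big),
\]
which lies in $\{0,\dots,k\}$ when $\theta=\theta(\omega)$. For a nonempty $A\subseteq\QQ$, put
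\[
p_{A,\theta}(s)=\gamma_A\{u(\x,\theta)=s\},\qquad W_{A,\theta}(s,t)=\gamma_A\{|u(\x,\theta)-s|\le t\}.
\]
We drop the subscripts when they are clear. Fix the parameters
\begin{equation}\label{eq:param}
h=\frac{\sqrt k}{L^2},\quad \ell=\lfloor h^2\rfloor,\quad N=\lceil100L\rceil,\quad H=9Nh,\quad \eps=L^{-10},\quad \Delta=\frac h{L^2}=L\sqrt{\eps k}.
\end{equation}
Call $A$ \emph{large} if $\beta(A)\le\eps^2d$.

We need a low-pass filter at scale $h$, and a version of it that also removes binomial noise. Let $\chi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $N$ copies of the uniform density on $[-\frac1{2N},\frac1{2N}]$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$. For real $s$ define
\[
\kappa(s)=\frac1{2\pi}\int\chi(ht)\,e^{-its}\,dt,\qquad \kappa^-(s)=\frac1{2\pi}\int\frac{\chi(ht)}{\cos^\ell(t/2)}\,e^{-its}\,dt .
\]

\begin{lemma}\label{lem:filter}
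Both functions $f\in\{\kappa,\kappa^-\}$ are real and satisfy $|f|\le C/h$ and $|f'|\le C/h^2$. Moreover, $|f(s)|\le d^{-100}$ for $|s|\ge H$.
\end{lemma}
\begin{proof}
We have $f(s)=(2\pi h)^{-1}\int\chi(\tau)\phi(\tau)e^{-i\tau s/h}d\tau$, with $\phi=1$ or $\phi(\tau)=\cos^{-\ell}(\tau/2h)$. The function $\chi\phi$ is real and even. As $\ell\le h^2$, the function $\phi$ is analytic and bounded by $C$ on the complex disc $|\tau|\le3$. This gives the first two bounds. For $j\le N$, Cauchy's estimate gives $|\phi^{(j)}|\le CN^j$ on $[-2,2]$, and $|\chi^{(j)}|\le(2N)^j$ almost everywhere by construction. Thus $|(\chi\phi)^{(N)}|\le C(3N)^N$. Integrating by parts $N$ times gives $|f(s)|\le(C/h)(3Nh/|s|)^N$.
\end{proof}

\begin{definition}\label{def:regular}
We say that $\omega$ is \emph{regular for $A$} if $p=p_{A,\theta(\omega)}$ and $W=W_{A,\theta(\omega)}$ satisfy
\begin{align}
|p(s)-(\kappa*p)(s)|&\le d^{-50}&&\text{for all }s\in\mathbb Z,\label{eq:R1}\\
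W(s,3H)&\le C_0H\,\big(p(s)+d^{-50}\big)&&\text{for all }s\in\{0,\dots,k\}.\label{eq:R2}
\end{align}
Here $*$ is convolution on $\mathbb Z$, and $C_0$ is a sufficiently large absolute constant.
\end{definition}

\begin{proposition}\label{prop:regular}
If $A$ is large, then $\mu\{\omega\text{ is not regular for }A\}\le\frac12e^{-\eps k/2}$.
\end{proposition}

The proof uses two lemmas.

\begin{lemma}[No Fine Structure]\label{lem:fourier}
If $\beta(A)\le d/22$, then \eqref{eq:R1} fails on a set of $\mu$-measure at most $e^{-k/30}$.
\end{lemma}
\begin{proof}
Put $\rho=k/d$ and $q=\lceil40h^2\rceil$, and define $r\in(1,2]$ by $1-1/r=\rho/(2q)$. Fix $\tau$ with $1/(2h)\le|\tau|\le\pi/2$, so that $q\tau^2\ge10$. Let $\eta$ be the difference of two independent Poisson variables of mean $\rho/2$. For $f:\{\pm1\}\to\mathbb C$, define
\[
\mathcal Tf(n)=\tfrac12\big(f(1)e^{i\tau n}+f(-1)e^{-i\tau n}\big).
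\]
We claim that
\begin{equation}\label{eq:onedim}
\E|\mathcal Tf(\eta)|^{2q}\le e^{-\rho/11}\|f\|_r^{2q},
\end{equation}
where norms of $f$ refer to the uniform probability measure.

Normalize $\|f\|_1=1$ and put $\alpha=|f(1)|/2$. For some phase $\varphi$,
\[
|\mathcal Tf(n)|^2=1-4\alpha(1-\alpha)\sin^2(\tau n+\varphi)\le1 .
\]
Suppose first that $\frac14\le\alpha\le\frac34$. Since $|\sin\varphi|+|\sin(\tau+\varphi)|\ge|\sin\tau|\ge2|\tau|/\pi$, one of the values $n\in\{0,1\}$ has $|\mathcal Tf(n)|^{2q}\le\exp(-3q\tau^2/(4\pi^2))\le\frac12$. Each of these values has probability at least $\rho/(2e)$. The left side of \eqref{eq:onedim} is thus at most $1-\rho/(4e)\le e^{-\rho/11}$, while $\|f\|_r\ge1$. For the remaining $\alpha$, the inequalities of Jensen and Pinsker give
\[
\log\|f\|_r\ge(1-1/r)\,\E\big[|f|\log|f|\big]\ge\frac{\rho}{2q}\cdot\frac18 .
\]
The right side of \eqref{eq:onedim} is then at least $1$. This proves the claim.

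By (F5), inequality \eqref{eq:onedim} tensorizes. Apply it on $\QQ$ to $f=\mathbf 1_A/\gamma(A)$, for which $\|f\|_r^{2q}=e^{\rho\beta(A)}\le e^{k/22}$. For a vector $\boldsymbol\eta$ of $d$ independent copies of $\eta$, we get
\[
\E_{\boldsymbol\eta}\big|\E_{\gamma_A}e^{i\tau\ip\x{\boldsymbol\eta}}\big|^{2q}\le e^{-k/22}.
\]
The vector $\boldsymbol\eta$ is distributed as a sum of a Poisson$(k)$ number of uniform elements of $V$. This number equals $k$ with probability at least $1/(3\sqrt k)$. The same moment with $\theta(\omega)$ in place of $\boldsymbol\eta$ is therefore at most $3\sqrt k\,e^{-k/22}$.

By Fourier inversion,
\[
\max_s|p(s)-(\kappa*p)(s)|\le\frac1{2\pi}\int_{1/h\le|t|\le\pi}\big|\E_{\gamma_A}e^{it\ip\x\theta/2}\big|\,dt .
\]
By the inequalities of Jensen and Markov, this exceeds $d^{-50}$ with probability at most $3\sqrt k\,e^{-k/22}d^{100q}$. Since $qL\le Ck/L^3$, the lemma follows.
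\end{proof}

A smooth nonnegative function can still vanish. The next lemma rules this out.

\begin{lemma}[No Gaps]\label{lem:gaps}
There is an absolute constant $K$ such that, for every large $A$ and every $s$, the set
\[
\Theta=\Big\{\omega:\ W_{A,\theta}(s,3H)>K\frac H\Delta\,W_{A,\theta}(s,\Delta)+d^{-50}\Big\}
\]
has $\mu(\Theta)\le e^{-\eps k}$.
\end{lemma}
\begin{proof}
Suppose that $\mu(\Theta)>e^{-\eps k}$. We construct a probability measure $\nu$ on $\Theta$ such that, under $\gamma_A\otimes\nu$, the variable $u(\x,\theta)$ is close to a sum with an independent binomial term.

\smallskip
\noindent\emph{Step 1: a concentrated measure on $\Theta$.} For $\ba\in\R^d$ put
\[
\Psi(\ba)=\frac kd\sum_j(\cosh2a_j-1),\qquad F(\ba)=\E_\mu\big[\mathbf 1_\Theta\, e^{\ip\ba\theta}\big].
\]
We have $\E_\mu e^{2\ip\ba\theta}=(\frac1d\sum_j\cosh2a_j)^k\le e^{\Psi(\ba)}$, and so $F\le e^{\Psi/2}$. Hence $\log F-\Psi$ attains its maximum at some $\ba$, which we now fix. Comparison with the origin gives $F(\ba)\ge e^{\Psi(\ba)-\eps k}$. It follows that $\Psi(\ba)\le2\eps k$, that is,
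\begin{equation}\label{eq:cosh}
\sum_j(\cosh2a_j-1)\le2\eps d .
\end{equation}
Let $\nu$ have density $\mathbf 1_\Theta e^{\ip\ba\theta}/F(\ba)$ with respect to $\mu$. By Cauchy--Schwarz,
\begin{equation}\label{eq:nu}
\nu(E)\le e^{\eps k}\sqrt{\mu(E)}\qquad\text{for every }E\subseteq V^k.
\end{equation}
Put $\m=\nabla\Psi(\ba)$, so that $m_j=(2k/d)\sinh2a_j$. For $\|\g\|_\infty\le1$, maximality of $\ba$ and Taylor's formula give
\[
\log\E_\nu e^{\ip\g{\theta-\m}}\le\Psi(\ba+\g)-\Psi(\ba)-\ip\g\m\le\frac{Ck}d\sum_jg_j^2\cosh2a_j .
\]
Let $\x,\x'\in\QQ$ differ in at most $2\eps d$ coordinates, and take $\g=\lambda(\x-\x')/2$ with $|\lambda|\le1$. By \eqref{eq:cosh}, the right side is at most $C\eps k\lambda^2$. Chernoff's bound with $\lambda=\pm cL/\sqrt{\eps k}$ yields
\begin{equation}\label{eq:close}
\nu\big\{|\ip{\x-\x'}{\theta-\m}|>\Delta/4\big\}\le2e^{-cL^2}.
\end{equation}

\noindent\emph{Step 2: coupling with a uniform point.} Partition $A$ into cells according to the value of $n(\x)=\lfloor\ip\x\m\rfloor$. By \eqref{eq:cosh}, $\|\m\|_1\le3d$, so there are at most $7d$ cells. Consider a cell $A'$ with $\gamma_A(A')\ge d^{-100}$, and a set $E$ with $\gamma_{A'}(E)\ge d^{-100}$. Then $\gamma(E)\ge e^{-2\eps^2d}$, because $A$ is large. By the lower tail in (F3), the mean Hamming distance from a uniform point to $E$ is at most $\eps d$. By the upper tail, the $2\eps d$-neighborhood $E^+$ of $E$ has $\gamma(E^+)\ge1-d^{-100}$. Thus $\gamma_{A'}(E)\le\gamma(E^+)+d^{-100}$ for every set $E$.

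By (F4), we can couple $\x\sim\gamma_{A'}$ with $\x'\sim\gamma$ so that their distance exceeds $2\eps d$ with probability at most $d^{-100}$. On the remaining cells take $\x'$ independent of $\x$. We obtain $\x\sim\gamma_A$ and $\x'\sim\gamma$ such that $\x'$ is \emph{independent of $n(\x)$}, and the distance exceeds $2\eps d$ with probability at most $8d^{-99}$. Draw $\omega\sim\nu$ independently of $(\x,\x')$.

\smallskip
\noindent\emph{Step 3: the binomial term.} By \eqref{eq:cosh}, the set $G=\{j:\cosh2a_j-1\le200\eps\}$ has at least $0.99d$ elements. On $G$ we have $|m_j|\le C\sqrt\eps$. Put $J=\{j\in G:|\theta_j|=1\}$. Under $\mu$, the mean of $|J|$ is at least $0.99k(1-1/d)^{k-1}\ge0.36k$, and changing one $\omega_r$ changes $|J|$ by at most $2$. By (F3) and \eqref{eq:nu}, $\nu\{|J|<k/4\}\le d^{-100}$. Define
\[
Y_1=|\{j\in J:x_j'\theta_j=1\}|,\qquad Y_2=\tfrac12\Big(k+n(\x)-|J|+\sum_{j\notin J}x_j'(\theta_j-m_j)\Big).
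\]
Given $\omega$, the variable $Y_1$ is binomial with parameters $(|J|,\frac12)$ and is independent of $Y_2$. Moreover,
\[
2\big(u(\x,\theta)-Y_1-Y_2\big)=\big(\ip\x\m-n(\x)\big)+\ip{\x-\x'}{\theta-\m}-\sum_{j\in J}x'_jm_j .
\]
The first term on the right lies in $[0,1)$, and the second is controlled by \eqref{eq:close}. Since $\sum_{j\in J}m_j^2\le C\eps k$, the third exceeds $\Delta/4$ in absolute value with probability at most $2e^{-cL^2}$. Hence, with probability at least $1-d^{-90}$,
\begin{equation}\label{eq:approx}
|J|\ge k/4\qquad\text{and}\qquad|u(\x,\theta)-Y_1-Y_2|\le\Delta/2 .
\end{equation}

\noindent\emph{Step 4: comparing windows.} Let $Y$ be binomial with parameters $(n,\frac12)$, where $k/4\le n\le k$. For an absolute constant $K$ and every real $t$,
\begin{equation}\label{eq:binomial}
\Pr[|Y-t|\le4H]\le K\frac H\Delta\Pr[|Y-t|\le\Delta/2]+d^{-100}.
\end{equation}
Indeed, if $|t-n/2|>10\sqrt{kL}$, the left side is at most $d^{-100}$ by (F3). Otherwise, consecutive point probabilities within $4H$ of $t$ have ratio $\exp(O(\sqrt{L/k}))$. As $H\sqrt{L/k}\le1$, all these probabilities are within a constant factor of each other.

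Apply \eqref{eq:binomial} to $Y_1$, conditionally on $\omega$ and $Y_2$, and use \eqref{eq:approx} on both sides. This gives
\[
\E_\nu W_{A,\theta}(s,3H)\le K\frac H\Delta\Big(\E_\nu W_{A,\theta}(s,\Delta)+d^{-90}\Big)+2d^{-90}.
\]
Since $H/\Delta\le CL^3$, this contradicts $\nu(\Theta)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Exclude the exceptional set of Lemma~\ref{lem:fourier}, and those of Lemma~\ref{lem:gaps} for $s=0,\dots,k$. Their total measure is at most $e^{-k/30}+(k+1)e^{-\eps k}\le\frac12e^{-\eps k/2}$. For the remaining $\omega$, \eqref{eq:R1} holds. Together with Lemma~\ref{lem:filter} it shows that
\[
p(s')\le p(s)+C\Delta h^{-2}\,W(s,3H)+3d^{-50}\qquad\text{whenever }|s'-s|\le\Delta .
\]
Sum over these $s'$ and use Lemma~\ref{lem:gaps}:
\[
W(s,3H)\le CH\big(p(s)+d^{-50}\big)+C\frac{H\Delta}{h^2}\,W(s,3H).
\]
Since $H\Delta/h^2\le C/L$, the last term can be absorbed into the left side. This gives \eqref{eq:R2}.
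\end{proof}

We now predict $p_{A,\theta}$ from $\theta$ plus decoys. Put $\delta=d^{-10}$. For $s\in\{0,\dots,k\}$ and $\z\in\R^d$, define
\[
\tilde p_{A,\theta}(s)=(1-\delta)\,p_{A,\theta}(s)+\frac\delta{k+1},\qquad
\tilde r_{A,\z}(s)=(1-\delta)\,\E_{\gamma_A}\kappa^-\big(s-u(\x,\z)\big)+\frac\delta{k+1}.
\]
Then $d^{-12}\le\tilde p\le1$ and $|\tilde r|\le1$. Both $\gamma(A)\tilde p_{A,\theta}(s)$ and $\gamma(A)\tilde r_{A,\z}(s)$ are additive functions of $A$.

\begin{lemma}\label{lem:variance}
Let $\omega$ be regular for $A$, and let $\xi$ be a sum of $\ell$ independent uniform elements of $V$. For every $s\in\{0,\dots,k\}$,
\[
\E_\xi\Big(\frac{\tilde r_{A,\theta+\xi}(s)}{\tilde p_{A,\theta}(s)}-1\Big)^2\le CL^2\,\frac{\beta(A)+L}d .
\]
\end{lemma}
\begin{proof}
Write $\tilde r$ and $\tilde p$ for the numerator and denominator. For every $\x\in\QQ$ we have $\E_\xi e^{it\ip\x\xi/2}=\cos^\ell(t/2)$. Hence $\E_\xi\kappa^-(s-u(\x,\theta+\xi))=\kappa(s-u(\x,\theta))$. By \eqref{eq:R1},
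\[
|\E_\xi\tilde r-\tilde p|\le d^{-50}\le d^{-38}\tilde p .
\]

To bound the variance, write $\xi=\xi_1+\xi'$, where $\xi_1$ is the first summand. Put
\[
t(\x)=s-u(\x,\theta+\xi'),\qquad g(\x)=\tfrac12\big[\kappa^-(t(\x)-\tfrac12)-\kappa^-(t(\x)+\tfrac12)\big].
\]
Given $\xi'$, the quantity $\tilde r$ equals a constant plus $(1-\delta)\ip{\xi_1}{\E_{\gamma_A}[g(\x)\x]}$. By (F6),
\begin{equation}\label{eq:ES}
\Var_\xi\tilde r\le\frac\ell d\,\E_{\xi'}\big\|\E_{\gamma_A}[g(\x)\x]\big\|^2 .
\end{equation}
For a unit vector $\ba$, (F3) gives $\gamma_A\{|\ip\ba\x|>\sqrt{2\beta(A)+120L}\}\le2d^{-60}$. As $|g|\le1$ and $|\ip\ba\x|\le\sqrt d$, it follows that
\[
\big\|\E_{\gamma_A}[g(\x)\x]\big\|\le\sqrt{2\beta(A)+120L}\;\E_{\gamma_A}|g|+2d^{-59}.
\]
By Lemma~\ref{lem:filter},
\[
\E_{\gamma_A}|g|\le Ch^{-2}\,W(s,3H)+\gamma_A\{|\ip\x{\xi'}|>H\}+d^{-100}.
\]
The first term is at most $CHh^{-2}\tilde p$ by \eqref{eq:R2}. The second lies in $[0,1]$, and its mean over $\xi'$ is at most $2e^{-H^2/(2\ell)}\le d^{-200}$. All error terms are negligible next to $Hh^{-2}\tilde p\ge d^{-13}$. Substituting in \eqref{eq:ES},
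\[
\Var_\xi\tilde r\le C\,\frac{\ell H^2}{h^4}\cdot\frac{\beta(A)+L}d\,\tilde p^{\,2}\le CL^2\,\frac{\beta(A)+L}d\,\tilde p^{\,2}.\qedhere
\]
\end{proof}

\subsubsection{Finishing the Proof of Theorem~\ref{thm:main}: Martingale Argument}
We make two changes to the run of the protocol.

First, independently for each device, with probability $\delta$ we replace its recoded response by a uniform element of $\{0,\dots,k\}$. Let $s_i$ be the resulting response and $\tilde\Pi$ the resulting board. Since $\Pr[\tilde\Pi\ne\Pi]\le B\delta\le d^{-8}$, Fano's inequality bounds the entropy of $\Pi$ given $\tilde\Pi$ by $d^{-5}$. Thus
\begin{equation}\label{eq:perturb}
I(\omega;\Pi)\le I(\omega;\tilde\Pi)+d^{-5}.
\end{equation}
Given $\omega$, the response $s_i$ has law $\tilde p_{\QQ,\theta}$. When a step splits $A_i=A$, a nonempty piece $A'$ is selected with conditional probability
\begin{equation}\label{eq:step}
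\frac{\gamma(A')\,\tilde p_{A',\theta}(s_i)}{\gamma(A)\,\tilde p_{A,\theta}(s_i)}.
\end{equation}

Second, an observer who knows $\omega$ may stop the run by raising an \emph{alarm}. The alarm is raised before the responses are posted if $\omega$ is not regular for $\QQ$. It is raised before a step if one of the pieces into which that step would split $A_i$ is large and $\omega$ is not regular for it. Let $\Gamma$ consist of the board when the run ends and the indicator of an alarm. Let $\alpha$ be the probability of an alarm. By construction, $\omega$ is regular for every large set that occurs as some $A_i$ in this run.

\begin{proposition}\label{prop:decoy}
Let $\mathcal R\subseteq[k]$ have $\ell$ elements, and define $Z$ as in Lemma~\ref{lem:decoy}(b), with decoys independent of the run. Then
\[
I(\Gamma;\omega\mid Z)\le CL^{21}\frac Bd+CL\alpha .
\]
\end{proposition}
\begin{proof}
Put $\xi=\sum_{r\in\mathcal R}\xi_r$ and $\z=\theta+\xi$. Then $\z$ is a function of $Z$. For each device consider the ratio
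\[
M_i=\frac{\tilde r_{A_i,\z}(s_i)}{\tilde p_{A_i,\theta}(s_i)},
\]
starting from its value $M_i^0$ when the responses have been posted. If the alarm is raised before that time, set $M_i\equiv1$. By \eqref{eq:step} and additivity, $M_i$ is a martingale given $(\omega,Z)$.

Put $b_0=\lfloor\eps^2d/2\rfloor$. Freeze $M_i$ when device $i$ has written $b_0$ bits or the run ends, whichever comes first. Let $M_i^*$ be the frozen value, $A_i^*$ the set at that time, and $b_i\le b_0$ the number of bits the device has written by then. By orthogonality of the increments,
\begin{equation}\label{eq:orth}
v_i:=\E(M_i^*-1)^2=\E(M_i^0-1)^2+\E\sum(\text{increments of }M_i\text{ until it is frozen})^2 .
\end{equation}

\noindent\emph{Step 1: the bound on $v_i$.} Let $b$ be the current number of bits written by device $i$. By \eqref{eq:step}, the process $2^{-b}/(\gamma(A_i)\tilde p_{A_i,\theta}(s_i))$ is a supermartingale, and its initial mean is at most $k+1$. Since $\tilde p\le1$, Markov's inequality gives
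\[
\Pr[\beta(A_i^*)>b_i+40L]\le(k+1)d^{-40}.
\]
On this event we use $|M_i^*|\le d^{12}$. Outside it, $A_i^*$ is large, so $\omega$ is regular for it. The decoys are independent of $(\omega,s_i,A_i^*,b_i)$, so Lemma~\ref{lem:variance} applies. We get $v_i\le CL^2(\E b_i+L)/d$. There are $B$ devices and $\sum_ib_i\le B$. Hence
\begin{equation}\label{eq:sumv}
\sum_iv_i\le CL^3B/d .
\end{equation}

\noindent\emph{Step 2: retired devices.} Device $i$ \emph{retires} as soon as $M_i<1/2$ or it has written $b_0$ bits. A retired device continues to follow the protocol. By Doob's inequality, $M_i$ falls below $1/2$ by the time it is frozen with probability at most $4v_i$. The expected number of retired devices is therefore at most
\begin{equation}\label{eq:retired}
4\sum_iv_i+B/b_0\le CL^{20}B/d .
\end{equation}
Extend $\Gamma$ to a record $\Gamma^+$ by inserting binary signals. At each opportunity for an alarm, a signal says whether it is raised. After each response and each bit, a signal says whether that device has just retired. There are at most $4B$ signals, and each is determined by $(\omega,Z)$ and the preceding record.

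\smallskip
\noindent\emph{Step 3: predicting the record from $Z$.} Define a distribution $P_Z$ on records, one symbol at a time.
\begin{itemize}
\item Each signal is raised with probability $d^{-5}$.
\item Each response has law $\mathsf N(\tilde r_{\QQ,\z},U)$, with $U$ uniform on $\{0,\dots,k\}$.
\item When the set $A$ of a retired device is split, the piece $A'$ has probability $\gamma_A(A')$.
\item When the set $A$ of any other device $i$ is split, the piece has law $\mathsf N(R,U)$, where $R(A')=\gamma(A')\tilde r_{A',\z}(s_i)$ and $U(A')=\gamma_A(A')$.
\end{itemize}
The signals tell $P_Z$ which devices have retired, so $P_Z$ depends only on $Z$. By (F1),
\[
I(\Gamma;\omega\mid Z)\le I(\Gamma^+;\omega\mid Z)\le\E\log\frac{\Pr[\Gamma^+\mid\omega,Z]}{P_Z(\Gamma^+)} .
\]
The logarithm is a sum over the symbols of the record. We bound each type in turn.

A raised signal contributes $5L$, and any other signal at most $2d^{-5}$.

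By \eqref{eq:step}, the contributions of the bits that a device writes after retiring telescope. Their sum is the logarithm of a ratio of two values of $\tilde p$, which is at most $12L$.

By Lemma~\ref{lem:signed}, the response of device $i$ contributes at most $CL(\E(M_i^0-1)^2+d^{-5})$ in expectation.

Finally, consider a bit of a device that has not retired. Let $M\ge1/2$ be its ratio before the step and $M'$ its ratio afterwards, and let $P$ be the law \eqref{eq:step}. After division by the positive number $\gamma(A)\tilde r_{A,\z}(s_i)$, the vector $R$ equals $PM'/M$. By Lemma~\ref{lem:signed}, the conditional expectation of the contribution is at most $CL(4\E[(M'-M)^2\mid\text{past}]+d^{-5})$.

Add these bounds, and use \eqref{eq:orth}, \eqref{eq:sumv} and \eqref{eq:retired}. The total is at most $CL\,(L^{20}B/d+\alpha)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
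Cover $[k]$ by $\lceil k/\ell\rceil\le CL^4$ sets of size $\ell$. By the chain rule, Lemma~\ref{lem:decoy}(b) and Proposition~\ref{prop:decoy},
\begin{equation}\label{eq:upper}
I(\Gamma;\omega)\le CL^{26}B/d+CL^6\alpha .
\end{equation}
If $\Gamma$ ends with an alarm, it determines at most two large sets, and $\omega$ is not regular for one of them. By Proposition~\ref{prop:regular}, $\omega$ then lies in a set $\Theta(\Gamma)$ of $\mu$-measure at most $e^{-\eps k/2}$. Put $\Theta(\Gamma)=\emptyset$ when there is no alarm. Apply (F1) to the function $\frac{\eps k}4\mathbf 1\{\omega\in\Theta(\Gamma)\}$:
\begin{equation}\label{eq:lower}
\frac{\eps k}4\,\alpha\le I(\Gamma;\omega)+e^{-\eps k/4}.
\end{equation}
Since $\eps k\ge L^7$, the term $CL^6\alpha$ in \eqref{eq:upper} is at most half of the left side of \eqref{eq:lower}. Therefore both $\eps k\alpha$ and $I(\Gamma;\omega)$ are at most $CL^{26}B/d$. Without an alarm, $\Gamma$ determines $\tilde\Pi$. Hence
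\[
I(\omega;\tilde\Pi)\le I(\omega;\Gamma)+\alpha k\log(2d)\le CL^{37}B/d .
\]
Together with \eqref{eq:perturb}, this proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
Here $k$ is again arbitrary, and we may assume that $d$ is large. Put $t=\lceil L\rceil$. Then $\Pr[\|\theta\|_\infty\ge t]\le d\binom ktd^{-t}\le d/t!\le d^{-4}$. Let $\bar\theta=\theta\,\mathbf 1\{\|\theta\|_\infty<t\}$ and $\m=\E[\bar\theta\mid\Pi]$. For $\|\ba\|_\infty\le1$ we have $\log\E_\mu e^{\ip\ba\theta}\le\|\ba\|^2$. Applying (F1) to $\ip\m\theta/t$ gives
\[
\frac{\E\|\m\|^2}t-d^{-3}\le\frac{\E\ip\m\theta}t\le I(\omega;\Pi)+\frac{\E\|\m\|^2}{t^2}.
\]
Since $\E\|\theta-\bar\theta\|^2\le d^{-2}$, Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:mean}
\E\big\|\E[\theta\mid\Pi]\big\|^2\le CL^{38}B/d .
\end{equation}
The smallest possible mean squared error is $k-\E\|\E[\theta\mid\Pi]\|^2$, which proves the first claim.

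Now let $\hat\theta$ solve $k$-sparse regression. Put $\ba=\hat\theta/\|\hat\theta\|$, or $\ba=0$ if $\hat\theta=0$. We have $\ip\ba\theta\ge\|\theta\|/\sqrt2$ on success and $\ip\ba\theta\ge-\|\theta\|$ always. Hence $\E\ip\ba\theta\ge\frac18\E\|\theta\|$. The number of coordinates with $|\theta_j|=1$ is at most $k$ and has mean at least $k/e$, so $\E\|\theta\|\ge\sqrt k/e$. On the other hand, $\E\ip\ba\theta\le\E\|\E[\theta\mid\Pi]\|$. Comparing with \eqref{eq:mean} gives $k\le CL^{38}B/d$.
\end{proof}

\section{Applications to Sparse Linear Regression}
In both applications, the matching upper bound comes from the standard method of thresholding marginal correlations. We recall its analysis.

\begin{lemma}\label{lem:threshold}
Consider \eqref{eq:model} with independent sign covariates, and independent noise satisfying $\E e^{tw_i}\le e^{\sigma^2t^2/2}$ for all $t$. For each $j$, let $\bar\theta_j$ be the average of $y_ix_{ij}$ over a fixed set of $n_0$ samples. Let $\hat\theta$ keep the $k$ entries of $\bar\theta$ that are largest in absolute value. With probability at least $1-2/d$,
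\[
\|\hat\theta-\theta^\star\|^2\le20\,(\|\theta^\star\|^2+\sigma^2)\,kL/n_0 .
\]
\end{lemma}
\begin{proof}
The variable $y_ix_{ij}-\theta^\star_j=x_{ij}(\sum_{l\ne j}\theta^\star_lx_{il}+w_i)$ is subgaussian with variance proxy $\|\theta^\star\|^2+\sigma^2$. With the stated probability, $\|\bar\theta-\theta^\star\|_\infty\le\lambda$, where $\lambda^2=4(\|\theta^\star\|^2+\sigma^2)L/n_0$. The kept entries contribute at most $k\lambda^2$ to the error. If a support coordinate $j$ is dropped, then some coordinate outside the support is kept, and so $|\theta^\star_j|\le2\lambda$. The dropped entries contribute at most $4k\lambda^2$.
\end{proof}

In the rest of this section we assume $d\ge6$, so that $1-2/d\ge2/3$.

\subsection{Application 1: Regression with Compressed Features}
Suppose that each of $n$ devices sends its response together with $b$ bits about its sample. The scheme of \citet{KR}, with the entries of $\Phi\x_i$ stored in $O(\log d)$ bits, has $b=O(m\log d)$.

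\begin{proposition}\label{prop:app1}
Let $1\le b\le d$, and let the covariates be independent signs.
\begin{enumerate}
\item[(a)] Suppose that $y_i$ is obtained from $\ip{\x_i}{\theta^\star}$ through any fixed channel, possibly the identity. Every scheme that solves $k$-sparse regression, interactive or not, has $n\ge c\,kd/(b\log^{38}d)$.
\item[(b)] In the model of Lemma~\ref{lem:threshold} with $\sigma\le\|\theta^\star\|$, a scheme without interaction solves the problem with $n\le C\,kd\log d/b$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The channel can be simulated from the exact responses and the coins. The scheme is then an $nb$-bit protocol, and Corollary~\ref{cor:main} applies.

(b) Split $[d]$ into $\lceil d/b\rceil$ groups of at most $b$ coordinates. Assign $n_0=\lceil80kL\rceil$ devices to each group, and let them send these coordinates. Apply Lemma~\ref{lem:threshold}.
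\end{proof}

\begin{remark}
For $Ck\log d\le n\le d$, a random sign matrix has stable rank of order $n$ and RE parameter of order $1$, with probability $1-e^{-cn}$. Both are the best possible up to constants. Part (a) therefore applies to any scheme whose guarantee assumes only these properties of $X$. In particular, when $k=d^{o(1)}$, the number of rows and the size of a compressed row cannot both be $d^{o(1)}$.
\end{remark}

\subsection{Application 2: Time-Space Tradeoff with Random Access}
Let any number of noiseless samples with sign covariates be kept in read-only storage. An algorithm with \emph{space $S$} and \emph{time $T$} keeps a state of $S$ bits and makes $T$ steps. In each step it selects a sample, reads all of it, and replaces its state. The selection may depend on the state, the step number and random coins. The new state may depend in addition on the sample, and the computation within a step is unrestricted. The output is a function of the final state and the coins. A streaming algorithm that makes $p$ passes over $n$ samples is a special case, with $T=pn$.

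\begin{proposition}\label{prop:app2}
Consider $k$-sparse regression over integer vectors $\theta^\star$ with $\|\theta^\star\|_1\le d$. Every algorithm that solves it in space $S$ and time $T$ satisfies
\[
TS\ge c\,kd/\log^{38}d .
\]
Conversely, for $Ck\log d\le S\le Cd\log d$, there is an algorithm with space $S$ and $TS=O(kd\log^2d)$.
\end{proposition}
\begin{proof}
Give each stored sample to its own device. In each step, the selected device reads the current state from the board and writes the next one. This is a $TS$-bit protocol, so Corollary~\ref{cor:main} gives the lower bound.

For the converse, put $n_0=\lceil40kL\rceil$. Each sum $\sum_{i\le n_0}y_ix_{ij}$ is an integer with $O(L)$ bits. One pass over the first $n_0$ samples computes $\Omega(\min(S/L,d))$ of these sums. Between passes, keep the $k$ sums that are largest in absolute value so far, with their indices. After $O(dL/S)$ passes we have the estimator of Lemma~\ref{lem:threshold}.
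\end{proof}

With unlimited memory, $O(k\log d)$ reads suffice. With memory comparable to the size of the answer, $S=\Theta(k\log d)$, the number of reads is $d$ up to logarithmic factors, even though every equation is exact and can be consulted as often as desired.

\appendix
\section{Additional Preliminaries}\label{app:facts}
Facts (F1), (F3) and (F6) can be found in \citep{BLM}.

\smallskip
\noindent\textbf{Background on Information.}
\begin{enumerate}
\item[(F1)] Let $\omega$ have law $\mu$. For every function $f$,
\[
\E f(Y,\omega)\le I(Y;\omega)+\E_Y\log\E_{\omega'\sim\mu}e^{f(Y,\omega')}.
\]
Also, $I(Y;\omega)\le\E\, D(P_{Y\mid\omega}\,\|\,P')$ for every distribution $P'$. The same holds conditionally on a third variable, on which $P'$ may then depend.
\item[(F2)] If probability vectors satisfy $P\le\Lambda P'$, then $D(P\,\|\,P')\le(2+\log\Lambda)\He^2(P,P')$ \citep{BM}.
\end{enumerate}

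\noindent\textbf{Background on Product Spaces and Couplings.}
\begin{enumerate}
\item[(F3)] Let $f$ be a function of independent variables that changes by at most $c_j$ when the $j$th variable is changed. Then $\Pr[f-\E f\ge t]$ and $\Pr[f-\E f\le-t]$ are both at most $\exp(-2t^2/\sum_jc_j^2)$ for $t\ge0$.
\item[(F4)] Let $P,P'$ be distributions on a finite metric space, and let $E^+$ denote the closed $t$-neighborhood of $E$. If $P(E)\le P'(E^+)+\eta$ for every $E$, then there is a coupling of $P$ and $P'$ in which the distance exceeds $t$ with probability at most $\eta$ \citep{Strassen}.
\item[(F5)] Let $1\le r\le r'<\infty$. If a linear operator from complex $L^r$ to complex $L^{r'}$ has norm at most $\lambda$, then its $d$-fold tensor power has norm at most $\lambda^d$ between the corresponding product spaces. This follows from Minkowski's integral inequality \citep{Beckner}.
\item[(F6)] For a function $f$ of independent variables, $\Var f\le\sum_j\E\Var_jf$, where $\Var_j$ is the variance in the $j$th variable with the others fixed.
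\end{enumerate}

\end{document}
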